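# One Short Trajectory Determines a Generic Input-Delay System with Fewer Multiplicative Noises than States, up to the Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, learning-based optimal control is studied for linear systems with $n$ states, $m$ inputs, input delay $d$ and $r<n$ unmeasured multiplicative noises. The noise is i.i.d. with an unknown density, the initial data have a density, the state is measured exactly, and there is no additive noise. We first show that, for a generic plant, finitely many steps of one trajectory almost surely determine all system matrices and the noise sequence exactly, up to an affine change of the noise variables. With $\kappa=(n(n+m)-r)/(n-r)$ and random inputs, $(r+1)\kappa$ steps are necessary and $(r+1)\lceil\kappa\rceil+\lceil\log_2 n\rceil+2$ are sufficient. If $d\ge1$ and $m\le n$, a fixed full-rank feedback without exploration noise achieves the same in at most $m$ further steps. For one noise and $n\ge4m+1$, a designed input and linear algebra achieve it in $2(n+m)+3$ steps. We also characterize what can be recovered exactly for every controllable plant with Gaussian noise. After recovery, only the first two moments of the noise remain to be estimated. For a stabilizable plant with Gaussian noise, the controller learned from $N$ steps then has relative excess cost $O(H^3r/N)$ with high probability, where $H$ is an explicit cost ratio and the implied constant does not depend on $n$, $m$ or $d$.

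## I. Introduction

Linear quadratic regulation (LQR) with multiplicative noise is a standard model for learning-based control under random parameter variations [3], [4]. In the presence of input delay, its model-based solution is a predictor feedback determined by the Riccati-ZXL equations [2]. Wang, Zhao, Zhang, Xu and Li [1] obtained a convergent policy iteration for these equations and turned it into a reinforcement learning (RL) algorithm. Their aim was to keep the learning effort small by avoiding state augmentation. The algorithm needs the mean system matrices, a stabilizing initial gain and exploration noise. Each iteration uses at least $n(n+1)(d+1)/2$ equations between expectations, which are approximated by averages over many trajectories. This leaves open how much data the problem really requires, and which of these prerequisites are necessary.

Existing identification methods for multiplicative-noise systems also rely on averaging. Least squares on multiple trajectories is analyzed in [5], estimators with control guarantees are given in [6], and a two-stage least-squares method is studied in [7]. The error bounds in [5], [6] decay as the inverse square root of the sample size. The Q-learning method of [8] works with samples of the random matrices themselves, which state measurements do not directly provide. To our knowledge, exact recovery from a finite trajectory has not been established for these systems.

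Our starting point is that $r<n$ noises confine the next state to an $r$-dimensional affine space. Every step therefore gives $n-r$ equations in which the noise does not appear. Related observations have been made in other settings. Rank-deficient additive noise permits variance-free estimates [9], the hidden mode of a switched system can be eliminated by a polynomial [10], and dimension counts bound the number of noise-free experiments [11]. For one noise, known mean and freely chosen regressors, our problem is that of camera resectioning [12] or blind gain calibration, whose sample threshold is known [13]. It is also classical that delay in a feedback loop can restore identifiability [14].

Two difficulties separate our problem from these. With an unknown mean or several noises, the equations are nonlinear and may have spurious solutions. Moreover, the regressors cannot be chosen freely, because each contains the previous noisy output.

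This paper makes three contributions. Firstly, for generic plants and every $r<n$, we determine the trajectory length needed for exact recovery. With random inputs our bounds differ by at most $\lceil\log_2n\rceil+r+2$ steps. With input delay and $m\le n$, a fixed feedback can replace the random inputs. Neither bound depends on $d$. Secondly, we give algorithms that use only linear algebra, and we characterize what is exactly recoverable for plants that need not be generic. Thirdly, we show that dimension and accuracy separate. For a generic stabilizable plant with one Gaussian noise, $O(n+m+H^3/\varepsilon)$ steps give a $(1+\varepsilon)$-optimal controller with high probability, where $H$ is defined in (10). No system matrix and no stabilizing gain need be known.

Section II states the problem and proves the rank conditions that we need. Section III gives the recovery theorems and the controller design. Section IV treats the example of [1], and Section V concludes.

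*Notation:* A prime denotes the transpose, $e_i$ is a unit vector, and $\|\cdot\|$ is the spectral norm. For a set $\mathcal M$ of matrices, $\mathcal Mz=\{Mz:M\in\mathcal M\}$. The vector of maximal minors of $[v_1\cdots v_j]$ is written $v_1\wedge\cdots\wedge v_j$. It vanishes exactly when $v_1,\dots,v_j$ are linearly dependent.

## II. Problem Statement and Preliminaries

### A. Problem Statement

Let $p=n+m$, and consider

$$x_{k+1}=G(w_k)z_k,\qquad G(w)=G_0+\sum_{i=1}^r w^iG_i,\qquad z_k=\begin{bmatrix}x_k\\u_{k-d}\end{bmatrix},\tag{1}$$

where $G_i=[A_i\ B_i]\in\mathbb R^{n\times p}$. The vectors $w_k\in\mathbb R^r$ are i.i.d. with zero mean, identity covariance and an unknown density. They are not measured. The integers $r\ge1$ and $d\ge0$ are known. The system of [1] has $r=1$. The performance index is

$$J=\mathsf E\sum_{k=0}^\infty\left(x_k'Qx_k+u_{k-d}'Ru_{k-d}\right),\qquad Q>0,\ R>0.\tag{2}$$

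We write $s_k=(x_k,u_{k-d},\dots,u_{k-1})$.

Two cases are treated together. With *known drift*, as in [1], $G_0$ is given and $\mathcal I=\{1,\dots,r\}$. With *unknown drift*, $\mathcal I=\{0,\dots,r\}$. Thus $G_i$, $i\in\mathcal I$, are the unknown matrices. Put $w_k^0=1$, $q=|\mathcal I|$ and

$$\mathcal S=\operatorname{span}\{G_1,\dots,G_r\},\qquad \mathcal L=G_0+\mathcal S.$$

For $r<n$, put

$$\kappa=\frac{np-r}{n-r}=p+\frac{r(p-1)}{n-r}.$$

**Definition 1.** A *candidate after $N$ steps* is an $r$-dimensional affine space $\tilde{\mathcal L}\subset\mathbb R^{n\times p}$ such that $x_{k+1}\in\tilde{\mathcal L}z_k$ for $0\le k<N$. With known drift it must also contain $G_0$.

**Remark 1.** Suppose $\mathcal L$ is known and $\dim\mathcal Sz_k=r$. Then $G(w_k)$ is the only element of $\mathcal L$ that maps $z_k$ to $x_{k+1}$, so the random matrices become observable. Equivalently, the $G_i$ and the $w_k$ are known up to one affine change of the variable $w$. The LQR problem then depends on at most $r(r+3)/2$ unknown scalars, namely the mean and covariance of the noise in the chosen coordinates.

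The data come from one of two experiments. Their initial data and random inputs are independent of the noise.

- **(E1) Random inputs.** The vectors $x_0,u_{-d},u_{-d+1},\dots$ are independent and have densities. Put $\sigma_k=x_k$ and $\omega_k=(w_k,u_{k-d})$.
- **(E2) Feedback without exploration.** Here $d\ge1$, $m\le n$, $s_0$ has a density, and $u_k=-\Phi s_k$ for $k\ge0$. Put $\sigma_k=s_k$ and $\omega_k=w_k$.

In both experiments, $z_k$ and $\sigma_{k+1}$ are fixed polynomial functions of $(\sigma_k,\omega_k)$. No stability is assumed.

**Definition 2.** A property holds *generically* if it holds almost surely for every plant $(G_0,\dots,G_r)$ outside a proper algebraic set. Under (E2), either $\Phi=[K_0\ 0]$ with an arbitrary fixed $K_0$ of full row rank, or $\Phi$ is a general matrix and is counted as part of the plant.

A polynomial in the plant and the random variables is generically nonzero once it is nonzero at one point. We call such a point a *witness*. All our witnesses for (E2) have $\Phi=[K_0\ 0]$, so they serve both options in Definition 2. We choose state coordinates in which $K_0=[I\ 0]$.

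### B. Interpolation along Polynomial Curves

Call an $n\times r$ polynomial matrix $M(t)$ of degree $\nu$ *minimal* if its coefficient of $t^\nu$ and all its values at $t\in\mathbb C$ have rank $r$. The first lemma is a standard property of minimal bases [15].

**Lemma 1.** Let $M$ be minimal of degree $\nu$. Let $b(t)$ be a polynomial vector of degree at most $\nu$ that lies in the range of $M(t)$ for infinitely many $t$. Then $b=Mf$ for a constant vector $f$. If $\deg b<\nu$, then $b=0$.

*Proof.* The minors of order $r+1$ of $[M\ b]$ vanish identically. Hence $b(t)=M(t)f(t)$ for a unique $f(t)$ at every $t\in\mathbb C$. By Cramer's rule, $f$ is rational, has no pole, and is bounded at infinity. It is therefore constant. Comparing the coefficients of $t^\nu$ gives the last claim. ∎

The construction in the next proof is a zigzag pair of dual minimal bases in the sense of [16].

**Lemma 2.** Let $r<n$, $h=\lceil\kappa\rceil$ and $v(t)=(1,t,\dots,t^{p-1})'$. There are $G_1,\dots,G_r$ with the following properties. The matrix $M(t)=[G_1v(t)\cdots G_rv(t)]$ is minimal of degree $p-1$. If $Tv(t)\in\mathcal Sv(t)$ for $h$ distinct values of $t$, then $T\in\mathcal S$.

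*Proof.* Put $\Delta=r(p-1)$ and $\nu=h-p=\lceil\Delta/(n-r)\rceil$. Divide $[0,\Delta]$ by red cuts into $r$ intervals of length $p-1$. Divide it by blue cuts into $n-r$ intervals whose lengths are integers between $0$ and $\nu$. List the endpoints and the $n-2$ cuts as

$$0=\beta_1\le\beta_2\le\dots\le\beta_n=\Delta,$$

breaking ties arbitrarily. Each index $2,\dots,n-1$ has one color. Give the indices $1$ and $n$ both colors.

Successive red indices bound $r$ blocks $U\subset\{1,\dots,n\}$, endpoints included. Successive blue indices bound $n-r$ blocks $V$. Each intersection $U\cap V$ is empty or consists of two consecutive indices. Define

$$m_U(t)=\sum_{l\in U}t^{\beta_l-\beta_{\min U}}e_l,\qquad a_V(t)=\sum_{l\in V}(-1)^lt^{\beta_{\max V}-\beta_l}e_l.$$

The terms of $a_V'm_U$ cancel, so $a_V'm_U=0$.

For every $t$, the first nonzero entries of the $m_U(t)$ lie in distinct rows. Each $m_U$ has degree $p-1$, and the last nonzero entries of their leading coefficients lie in distinct rows. Thus the matrix $M$ with columns $m_U$ is minimal, and its coefficients define $G_1,\dots,G_r$. The last nonzero entries of the $a_V(t)$ also lie in distinct rows. Hence the $a_V(t)$ form a basis of the left kernel of $M(t)$.

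Now $a_V(t)'Tv(t)$ has degree at most $\nu+p-1=h-1$. If it has $h$ roots, it vanishes identically. Thus $Tv(t)$ lies in the range of $M(t)$ for all $t$, and Lemma 1 gives $Tv=\sum_i f_iG_iv$ with constants $f_i$. The values of $v$ span $\mathbb R^p$, so $T\in\mathcal S$. ∎

### C. Excitation along One Trajectory

**Lemma 3.** Under (E1), claim 1) below holds if $G_0$ has full row rank, and both claims hold if $(A_0,B_0)$ is controllable. Under (E2), both hold for a generic plant.

1) Every $\sigma_k$, and hence every $z_k$, has a density.
2) There is an integer $L$ such that, given $\sigma_k$, the vector $\sigma_{k+L}$ almost surely has a conditional density.

*Proof.* A polynomial map whose differential is onto at one point has an onto differential almost everywhere. It therefore maps a law with a density to a law with a density.

Under (E1), evaluate the differential at zero noise. This gives 1) from the rank of $G_0$, and 2) with $L=n$ from controllability.

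Under (E2), the map $s_k\mapsto s_{k+1}$ at zero noise is invertible if $\left[\begin{smallmatrix}A_0&B_0\\K_0&0\end{smallmatrix}\right]$ is invertible. Such $A_0,B_0$ exist, which proves 1). For 2), take the plant

$$x^1_{k+1}=w^1_kx^1_k,\qquad x^{i+1}_{k+1}=\begin{cases}-u^i_{k-d},&i\le m,\\ x^i_k,&i>m,\end{cases}\qquad 1\le i<n.$$

Up to signs, its closed loop is a single shift register through all $L=n+md$ coordinates of $s_k$. After $L$ steps the register contains $x_0^1w_0^1\cdots w_j^1$ for $0\le j<L$. These products have a nonzero Jacobian with respect to the noise when no factor is zero. ∎

### D. Two Rank Conditions

The first condition excludes infinitesimal deformations of $\mathcal L$.

**Lemma 4.** Let $r<n$ and $N_0=q\lceil\kappa\rceil$. Generically, $\dim\mathcal Sz_k=r$ for all $k$, and the solutions $(T_i,a_k^i)$ of

$$\sum_{i\in\mathcal I}w_k^iT_iz_k+\sum_{i=1}^ra_k^iG_iz_k=0,\qquad0\le k<N_0,\tag{3}$$

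form a space of dimension $qr$. Equivalently, every solution has $T_i\in\mathcal S$ for all $i\in\mathcal I$. Under (E1), the case $m=0$ is allowed.

*Proof.* The first claim follows from Lemma 3. Each choice of $T_i\in\mathcal S$ then extends uniquely to a solution, which accounts for $qr$ dimensions. It remains to find a witness with no more than $qr$ dimensions.

We first construct a noise-free trajectory $z_k=Cv(2^k)$ with $C$ invertible. Let $\Lambda=\operatorname{diag}\{1,2,\dots,2^{p-1}\}$, and let $C_x$ denote the first $n$ rows of $C$.

Under (E1), take $C=I$ and choose $x_0$ and the inputs accordingly. Under (E2), let the $i$th row of $C_x$ be $(e_{2i-1}+e_{2i})'$ for $i\le m$ and $e_{m+i}'$ for $i>m$, and put

$$C=\begin{bmatrix}C_x\\-K_0C_x\Lambda^{-d}\end{bmatrix}.$$

Since $d\ge1$, rows $i$ and $n+i$ span the same plane as $e_{2i-1}'$ and $e_{2i}'$ for each $i\le m$. Hence $C$ is invertible. Take $x_0=C_xv(1)$ and $u_j=-K_0C_xv(2^j)$ for $-d\le j<0$.

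In both experiments, $G_0=C_x\Lambda C^{-1}$ produces the required trajectory. Let $G_1,\dots,G_r$ be the matrices of Lemma 2 multiplied on the right by $C^{-1}$.

Split the $N_0$ steps into $q$ blocks of length $\lceil\kappa\rceil$, indexed by $\mathcal I$. Set $w_k=e_i$ on block $i\ge1$, and $w_k=0$ on block $0$. Consider (3) with these $w_k$ and the noise-free regressors $Cv(2^k)$, reading $T_0=0$ if the drift is known. Lemma 2 gives $T_0\in\mathcal S$ from block $0$ and $T_0+T_i\in\mathcal S$ from block $i$. The solution space therefore has dimension $qr$.

Finally, run the plant $(G_0,\epsilon G_1,\dots,\epsilon G_r)$ with these noise values. Its regressors tend to $Cv(2^k)$ as $\epsilon\to0$. In (3), the factor $\epsilon$ can be absorbed into the $a_k^i$. Since rank is lower semicontinuous, any small $\epsilon\ne0$ gives a witness. ∎

The second condition will remove isolated spurious candidates. It needs few additional steps because it involves all possible continuations of the trajectory. Put

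$$\tau=\begin{cases}\lceil\log_2n\rceil+2&\text{under (E1)},\\ \max\{\lceil\log_2n\rceil+2,\ m+1\}&\text{under (E2)}.\end{cases}$$

**Lemma 5.** Let $r<n$. For a generic plant and almost every $\sigma_0$, the following holds. If

$$Tz_k\wedge G_1z_k\wedge\cdots\wedge G_rz_k=0,\qquad0\le k<\tau,\tag{4}$$

for all values of $\omega_0,\dots,\omega_{\tau-1}$, then $T\in\mathcal S$.

*Proof.* Equating coefficients turns (4) into a linear system for $T$ that depends polynomially on the plant and $\sigma_0$. Every $T\in\mathcal S$ solves it, so one witness suffices. Take $B_i=0$ for all $i$, and write $T=[T_A\ T_B]$ and $l=\lceil\log_2n\rceil$. Consider the curves

$$\xi_0(t)=A_1(A_0+t^{2^{l-1}}A_1)\cdots(A_0+t^2A_1)(A_0+tA_1)x_0,$$

$$\xi_k(t)=(A_0+tA_1)A_0^{k-1}x_0,\qquad1\le k\le m.$$

The coefficients of $\xi_0$ are the vectors $A_1A_{b_{l-1}}\cdots A_{b_0}x_0$ with $b_j\in\{0,1\}$.

Index the coordinates modulo $n$ for the moment. If $A_be_j=e_{2j+b}$ and $x_0=e_0$, the vectors $A_{b_{l-1}}\cdots A_{b_0}x_0$ include every unit vector. Hence they span $\mathbb R^n$ for generic $A_0,A_1,x_0$. Choose these so that, in addition, $A_1$ is invertible and $\xi_1,\dots,\xi_m$ are minimal of degree one. Divide $\xi_0$ by the greatest common divisor of its entries. It is then minimal, and its values still span $\mathbb R^n$.

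Next choose $A_2,\dots,A_r$ so that every $[A_1\xi_k\cdots A_r\xi_k]$ is minimal. This is possible for the following reason. At each $t\in\mathbb C\cup\{\infty\}$, loss of rank is a condition of codimension $n-r+1\ge2$ on these matrices. The union over $t$ therefore lies in a proper algebraic set.

Set $w_j=t^{2^j}e_1$ for $j<l$, and $w_l=\lambda e_1$. The input in $z_{l+1}$ does not depend on $\lambda$; under (E2) this uses $d\ge1$. The coefficient of $\lambda^{r+1}$ in (4) at $k=l+1$ gives

$$T_A\xi_0\wedge A_1\xi_0\wedge\cdots\wedge A_r\xi_0=0.$$

By Lemma 1, $T_A\in\operatorname{span}\{A_1,\dots,A_r\}$. Subtracting an element of $\mathcal S$, we may assume $T_A=0$.

Now fix $k$ with $1\le k\le\min\{m,\tau-1\}$. Set $w_{k-1}=te_1$ and all earlier noise values to zero. Then $x_k=\xi_k(t)$, while $u_{k-d}$ does not depend on $t$. By (4) and the last claim of Lemma 1, $T_Bu_{k-d}=0$.

Under (E1), $u_{1-d}$ is arbitrary, so $T_B=0$. Under (E2), the $m$ vectors $u_{1-d},\dots,u_{m-d}$ are initial inputs or have the form $-K_0A_0^jx_0$ with distinct $j<m\le n$. They are linearly independent for generic $A_0$ and $s_0$, and again $T_B=0$. ∎

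## III. Exact Recovery and Optimal Control Design

### A. The Length of the Trajectory

**Theorem 1.** Let $r<n$. Under (E1) or (E2), the following properties hold generically.

1) If $N<q\kappa$, there are infinitely many candidates after $N$ steps.
2) If $N\ge q\lceil\kappa\rceil$, there are finitely many.
3) If $N\ge q\lceil\kappa\rceil+\tau$, the only candidate is $\mathcal L$.

Moreover, for every plant with $\dim\mathcal S=r<n$ and every choice of inputs, fewer than $qp$ steps leave more than one candidate.

*Proof.* Let $\Psi_N$ be the polynomial map

$$\big((G_i)_{i\in\mathcal I},\ w_0,\dots,w_{N-1},\ \text{known quantities}\big)\longmapsto\big(x_1,\dots,x_N,\ \text{known quantities}\big).$$

The known quantities are the initial data, the inputs or $\Phi$, and $G_0$ if it is given. The fiber through the true point consists of all explanations of the observed data.

1) At a generic point, $\Psi_N$ has locally constant rank. The real fiber is therefore locally a manifold of dimension at least

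$$qnp+Nr-Nn>qr.$$

Each candidate corresponds to a $qr$-dimensional family of matrices $(G_i)_{i\in\mathcal I}$. Near the true point, the noise values are smooth functions of these matrices, because $\dim\mathcal Sz_k=r$. Finitely many candidates thus cannot cover the fiber.

2) Take $N=N_0$. A first-order variation that fixes the states and the known quantities also fixes the regressors. The kernel of the differential of $\Psi_{N_0}$ is therefore the solution space of (3), which generically has dimension $qr$. By the theorem on the dimension of fibers [17], the whole complex fiber through a generic point has dimension $qr$.

The invertible affine changes of $w$ act on this fiber; with known drift we use only the linear ones. This complex group is connected and has dimension $qr$. It acts freely on explanations whose $G_1,\dots,G_r$ are linearly independent. Every such orbit therefore contains a dense open subset of an irreducible component of the fiber. There are finitely many components, and distinct candidates give disjoint orbits. This proves 2).

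3) Condition on the first $N_0$ steps, and fix one of the finitely many candidates $\tilde{\mathcal L}$. The values of $(\omega_{N_0},\dots,\omega_{N_0+\tau-1})$ for which it survives $\tau$ more steps form a semialgebraic set. If this set has positive probability, it contains a nonempty open set $O$.

At a point of $O$, vary $w_k$ alone. This leaves $z_k$ fixed and moves $x_{k+1}$ over an open subset of $\mathcal Lz_k$. Hence $\mathcal Lz_k\subset\tilde{\mathcal L}z_k$, with equality whenever $\dim\mathcal Sz_k=r$.

It follows that, for every $\tilde G\in\tilde{\mathcal L}$, the matrix $T=\tilde G-G_0$ satisfies (4), shifted by $N_0$, on $O$. These are polynomial equations, so they hold identically. Since $\sigma_{N_0}$ has a density, Lemma 5 gives $T\in\mathcal S$. Thus $\tilde{\mathcal L}=\mathcal L$, and every other candidate is eliminated almost surely.

For the last statement, let $N<qp$. There are vectors $c_i\in\mathbb R^p$, not all zero, such that $\sum_{i\in\mathcal I}w_k^ic_i'z_k=0$ for all $k<N$. For every small $b\in\mathbb R^n$, the matrices $G_i+bc_i'$, $i\in\mathcal I$, define a candidate. If it always equaled $\mathcal L$, then $\mathcal S$ would contain the $n$-dimensional space $\{bc_i':b\in\mathbb R^n\}$ for some $c_i\ne0$. This contradicts $r<n$. ∎

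**Remark 2.** The delay is essential in (E2). If $d=0$ and $u_k=-K_0x_k$, adding $Y_i[K_0\ I]$ to $G_i$ changes no trajectory, whatever $Y_i$ is. By Lemma 3, the data record in (E2) may start at any time, so the excitation does not have to come from the initial inputs.

### B. Recovery by Linear Algebra for a Scalar Noise

We now take $r=1$, as in [1]. For unknown drift and $n\ge5$, divide the input coordinates into

$$g=\left\lceil\frac{m}{\lfloor(n-1)/4\rfloor}\right\rceil$$

groups, each of size at most $(n-1)/4$. The initial state $x_0$ is assumed to have a density.

**Algorithm 1** (scalar noise, unknown drift)

1) Keep $u_{k-d}=0$ for $2n+2$ steps. Find $n\times n$ matrices $Y_1\ne0$ and $Y_2$ such that, on these steps,
$$(Y_1x_{k+1}+Y_2x_k)\wedge x_k=0.\tag{5}$$
Set $\tilde A_1=Y_1^{-1}$ and $\tilde A_0=-Y_1^{-1}Y_2$.

2) For each group, of size $\mu$ say, apply $2\mu+1$ independent random inputs that have a density on that group and are zero elsewhere. With sums over these steps, find a nonzero solution of
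$$\sum_k\alpha_k(x_{k+1}-\tilde A_0x_k)=\sum_k\beta_k\tilde A_1x_k.\tag{6}$$
Set $\tilde w_k=\beta_k/\alpha_k$.

3) Insert $\tilde A_0$, $\tilde A_1$ and $\tilde w_k$ into (1), and solve for $\tilde B_0,\tilde B_1$. Return $[\tilde A_0\ \tilde B_0]+\operatorname{span}\{[\tilde A_1\ \tilde B_1]\}$.

**Theorem 2.** Let $r=1$. The following properties hold generically.

1) With known drift and $n\ge2$, under (E1) or (E2), $\mathcal S$ is the solution space of
$$Tz_k\wedge(x_{k+1}-G_0z_k)=0,\qquad0\le k<\lceil\kappa\rceil.\tag{7}$$
Thus exactly $\lceil\kappa\rceil$ steps are needed.

2) With unknown drift and $n\ge5$, Algorithm 1 returns $\mathcal L$ after $2(n+m)+2+g$ steps. For $n\ge4m+1$ this is $2(n+m)+3$, within three steps of the best possible under any inputs.

*Proof.* 1) Almost surely $x_{k+1}-G_0z_k=w_kG_1z_k\ne0$. Hence (7) says that $Tz_k\in\mathcal Sz_k$, and Lemma 4 applies with $q=1$. Necessity follows from Theorem 1.

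2) Generically $A_1$ is invertible and $x_k\ne0$. Put $T_0=A_1(Y_1A_0+Y_2)$ and $T_1=A_1Y_1A_1$. Then (5) says that

$$(T_0+w_kT_1)x_k\in\operatorname{span}\{A_1x_k\}.$$

Lemma 4 with $m=0$ has $N_0=2n+2$. It shows that the solutions are $T_1=aA_1$ and $T_0=bA_1$ with scalars $a,b$, where $a\ne0$ because $Y_1\ne0$. Therefore

$$\tilde A_1=A_1/a,\qquad\tilde A_0=A_0-(b/a)A_1.$$

These are the true matrices for the noise variable $\tilde w=aw+b$.

Two facts hold generically on the steps belonging to one group. Restrict $B_0$, $B_1$ and the inputs to that group.

- The $2\mu+1$ vectors $A_1x_k$ and the $2\mu$ columns of $B_0,B_1$ are linearly independent. For a witness, take zero inputs and noise, $A_1=I$, a cyclic shift $A_0$, and suitable unit vectors for $x_0$ and the columns. There is room because $4\mu+1\le n$.
- Any $2\mu$ of the vectors $(u_{k-d},w_ku_{k-d})$ are linearly independent. For a witness, use each unit input once with $w=0$ and once with $w=1$.

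Both facts are unchanged by an invertible affine change of $w$, so we may take $\tilde w=w$. By the first fact, (6) is equivalent to

$$\beta_k=\alpha_kw_k\ \text{ for all }k,\qquad\sum_k\alpha_k(u_{k-d},w_ku_{k-d})=0.$$

By the second fact, $\alpha$ is unique up to scale and has no zero entry. Step 2) therefore recovers the noise, and step 3) has a unique solution. The lower bound $2(n+m)$ is the last statement of Theorem 1. ∎

### C. Arbitrary Controllable Plants

We next allow any $r$ and drop genericity. Define the affine space

$$\overline{\mathcal L}=\{G:\ Gz\in\mathcal Lz\ \text{for almost every }z\}\supset\mathcal L.$$

It is a variant of the reflexive closure of an operator space [18]. Let $\psi(z,y)$ list the monomials of degree $r+1$ in $z$, together with the products of an entry of $y$ and a monomial of degree $r$ in $z$. Its length is

$$N_1=\binom{p+r}{r+1}+n\binom{p+r-1}{r}.$$

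**Algorithm 2** (any number of noises)

1) Compute the space $\mathcal C$ of vectors $c$ with $c'\psi(z_k,x_{k+1})=0$ for $0\le k<N_1$.
2) Return all $G$ for which $c'\psi(z,Gz)$ is the zero polynomial for every $c\in\mathcal C$.

Both steps solve linear equations. For fixed $r$, their size is polynomial in $n$ and $m$.

**Theorem 3.** Consider (E1) with any plant for which $(A_0,B_0)$ is controllable, or (E2) with a generic plant.

1) Algorithm 2 returns $\overline{\mathcal L}$ almost surely.
2) If the noise is Gaussian, two such plants with the same $\overline{\mathcal L}$ generate mutually absolutely continuous data on every finite horizon. Hence no method distinguishes them with probability one.
3) For $r=1$ and $G_1\ne0$, $\overline{\mathcal L}=\mathcal L$ if and only if $\operatorname{rank}G_1\ge2$. For a generic plant, $\overline{\mathcal L}=\mathcal L$ if $r<n$, and $\overline{\mathcal L}=\mathbb R^{n\times p}$ if $r\ge n$.

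*Proof.* 1) Put $\psi_k=\psi(z_k,x_{k+1})$. The matrix $[\psi_k\cdots\psi_{k+j-1}]$ is a fixed polynomial function of $(\sigma_k,\omega_k,\dots,\omega_{k+j-1})$, which has a density. Its rank is therefore almost surely a number $\varrho_j$ independent of $k$.

Since $\varrho_0=0$ and $\varrho_j\le N_1$, some $j\le N_1$ satisfies $\varrho_{j+1}=\varrho_j$. Every $\psi_{k+j}$ then lies in the span of its $j$ predecessors. By induction, $c'\psi_k=0$ for all $k$ and all $c\in\mathcal C$.

Condition on the first $N_1$ steps, which fixes $\mathcal C$. By Lemma 3, $(z_k,w_k)$ has a conditional density at $k=N_1+L$. Hence $\mathcal C$ consists exactly of the vectors $c$ that satisfy

$$c'\psi(z,G(w)z)=0\quad\text{for all }z,w.\tag{8}$$

In particular, every $G\in\overline{\mathcal L}$ is returned.

Conversely, let $\varrho=\max_z\dim\mathcal Sz$. If $\varrho=n$, every matrix belongs to $\overline{\mathcal L}$. Otherwise, the entries of

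$$(z^1)^{r-\varrho}\,(y-G_0z)\wedge G_{i_1}z\wedge\cdots\wedge G_{i_\varrho}z,\qquad1\le i_1<\dots<i_\varrho\le r,$$

have the form $c'\psi(z,y)$ and satisfy (8). A returned $G$ makes all of them vanish at $y=Gz$. Thus $Gz\in\mathcal Lz$ whenever $\dim\mathcal Sz=\varrho$, which holds for almost every $z$.

2) Using a finite affine basis of $\overline{\mathcal L}$, we see that $\overline{\mathcal L}z=\mathcal Lz$ for almost every $z$. At such $z$, the two transition laws are nondegenerate Gaussian laws on the same affine space. They are therefore mutually absolutely continuous. Since every $z_k$ has a density, the claim follows by induction on the horizon.

3) If $G_1=ab'$, then $G_0+ac'\in\overline{\mathcal L}$ for every $c$, so $\overline{\mathcal L}\ne\mathcal L$.

Suppose $\operatorname{rank}G_1\ge2$ and $G_0+T\in\overline{\mathcal L}$. Then $Tz\wedge G_1z$ vanishes identically. Fix $z$ with $G_1z\ne0$. For almost every $\tilde z$, the vector $G_1(z+t\tilde z)$ is minimal of degree one. Lemma 1 gives $Tz=fG_1z$ and $T\tilde z=fG_1\tilde z$ with the same $f$. The first equation determines $f$, so $T=fG_1$.

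For $r<n$, Lemma 2 is a witness that the identity $Tz\wedge G_1z\wedge\cdots\wedge G_rz=0$ forces $T\in\mathcal S$. For $r\ge n$, generically $\mathcal Sz=\mathbb R^n$ for almost every $z$. ∎

### D. The Learned Controller

Suppose that $\mathcal L$ has been recovered and that $\dim\mathcal Sz_k=r$ for $0\le k<N$. This holds generically in the setting of Theorem 1. By Theorem 3, under (E1) it also holds almost surely for $N\ge N_1$ and every controllable plant with $r=1$ and $\operatorname{rank}G_1\ge2$.

**Algorithm 3** (controller design)

1) For each $k<N$, find the unique $\Gamma_k\in\mathcal L$ with $\Gamma_kz_k=x_{k+1}$.
2) Let $\hat G_0$ be the sample mean of the $\Gamma_k$, or $G_0$ if the drift is known. Form the model with mean $\hat G_0$ whose covariance is the sample second moment of $\Gamma_k-\hat G_0$.
3) Return the optimal feedback $u_k=-\hat\Phi s_k$ of this model. For $r=1$, it is the predictor feedback given by the Riccati-ZXL equations [2].

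By Remark 1, $\Gamma_k=G(w_k)$. The only error in the model is therefore measured by

$$\delta=\|\hat\Sigma-I\|,\qquad\hat\Sigma=\frac1N\sum_{k<N}\mathbf w_k\mathbf w_k',\qquad\mathbf w_k=(w_k^i)_{i\in\mathcal I}.\tag{9}$$

This quantity depends on neither the plant nor the inputs.

Let $J^*(s)$ be the optimal cost from the initial data $s$, and let $J^\circ(s)$ be the optimal cost of the same delayed plant without noise. Define

$$H=\begin{cases}\displaystyle\max_{s\ne0}\frac{J^*(s)}{J^\circ(s)}&\text{with known drift},\\[3mm]\displaystyle(d+1)\max_{s\ne0}\frac{J^*(s)}{s'\operatorname{diag}\{Q,R,\dots,R\}s}&\text{with unknown drift}.\end{cases}\tag{10}$$

In both cases $H\ge1$. For additive noise, the loss of certainty equivalence is known to be quadratic in the model error [19]. The next theorem gives such a bound in terms of $H$ alone.

**Theorem 4.** Let (1) be mean-square stabilizable, and suppose that the conditions stated before Algorithm 3 hold. If $H^3\delta^2\le1/64$, then $\hat\Phi$ exists and stabilizes (1) in the mean-square sense. Its cost satisfies

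$$J_{\hat\Phi}(s)\le(1+14H^3\delta^2)\,J^*(s)\quad\text{for every }s.\tag{11}$$

For Gaussian noise and $\varepsilon,\eta\in(0,1)$, we have $J_{\hat\Phi}\le(1+\varepsilon)J^*$ with probability at least $1-\eta$ whenever

$$N\ge C\,H^3\,\frac{r+\log(1/\eta)}{\varepsilon},\tag{12}$$

where $C$ is an absolute constant.

*Proof.* We first put both cases in one form. With $\zeta_k=(s_k,u_k)$, write

$$s_{k+1}=F\zeta_k+\sum_{i\in\mathcal I}w_k^iF_i\zeta_k,$$

and let the stage cost be $\zeta_k'W\zeta_k$.

With known drift, $F$ is the mean dynamics and $W$ is taken from (2). With unknown drift, $F=0$, the matrix $F_0$ is the mean dynamics, and

$$W=\operatorname{diag}\{Q,R/(d+1),\dots,R/(d+1)\}.$$

This second choice subtracts from $J$ a nonnegative function of the initial data only. It therefore suffices to prove (11) for the modified cost.

For a second-moment matrix $\Sigma$, put

$$\mathcal M_\Sigma(Y)=\sum_{i,j\in\mathcal I}\Sigma_{ij}F_i'YF_j.$$

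This map is monotone in $\Sigma\ge0$ and in $Y\ge0$. The true model has $\Sigma=I$, and the learned model has $\Sigma=\hat\Sigma$.

Let $P_\Phi(\Sigma)$ be the cost matrix of the feedback $\Phi$. Let $D_\Phi(X)$ be its cost matrix for the deterministic system $s_{k+1}=F\zeta_k$ with stage weight $X$. Let $P^\circ$ be the optimal deterministic cost for the weight $W$, so that $D_\Phi(W)\ge P^\circ$. By (10), the true optimal cost matrix $P$ satisfies $P\le HP^\circ$.

Since $Q,R>0$, a finite cost implies mean-square stability. If some feedback has a finite cost, the optimal cost is quadratic and is attained by a linear feedback that solves the Bellman equation.

*A comparison inequality.* Suppose that $0\le Y\le H_1P^\circ$, that $0\le\theta H_1<1$, and that

$$D_\Phi(W+\mathcal M_\Sigma(Y))\le(1+\theta)Y.$$

We claim that

$$P_\Phi(\Sigma)\le\frac{Y}{1-\theta H_1}.\tag{13}$$

Put $c=1/(1-\theta H_1)$. By linearity of $D_\Phi$,

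$$Z:=D_\Phi(W+\mathcal M_\Sigma(cY))\le c(1+\theta)Y-\frac{c-1}{H_1}Y=cY.$$

With $E=[I\ \ {-\Phi'}]'$, it follows that

$$Z\ge E'\big(W+F'ZF+\mathcal M_\Sigma(Z)\big)E.$$

Iterating this Lyapunov inequality gives $P_\Phi(\Sigma)\le Z$, which proves (13).

*First-order bounds.* Put $\gamma=H\delta\le1/8$, and let $\Phi^*$ be the true optimal feedback. Apply (13) with $\Phi=\Phi^*$, $\Sigma=\hat\Sigma$, $Y=P$, $\theta=\delta$ and $H_1=H$. The learned model is stabilizable, and its optimal cost satisfies $\hat P\le P/(1-\gamma)$.

Apply (13) again with $\Phi=\hat\Phi$, $\Sigma=I$, $Y=\hat P$, $\theta=\delta/(1-\delta)$ and $H_1=H/(1-\gamma)$. Here $\theta H_1\le2\gamma$, so $P\le\hat P/(1-2\gamma)$. Consequently, the weights

$$X=W+\mathcal M_I(P),\qquad\hat X=W+\mathcal M_{\hat\Sigma}(\hat P)$$

satisfy $(1-3\gamma)X\le\hat X\le(1+3\gamma)X$.

*The second-order bound.* The Bellman equations for $P$ and $\hat P$ are also those of the deterministic system with the weights $X$ and $\hat X$. Deterministic trajectories of finite cost tend to zero. Hence $\Phi^*$ and $\hat\Phi$ are optimal for these two deterministic problems.

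Let $\zeta^*$ and $\hat\zeta$ be the corresponding optimal trajectories from $s$. Put $\chi=\hat\zeta-\zeta^*$ and $\langle a,b\rangle_X=\sum_ka_k'Xb_k$. Optimality gives $\langle\zeta^*,\chi\rangle_X=0$ and $\langle\hat\zeta,\chi\rangle_{\hat X}=0$. Therefore

$$\|\chi\|_X^2=\langle\hat\zeta,\chi\rangle_{X-\hat X}\le3\gamma\|\hat\zeta\|_X\|\chi\|_X,\qquad\|\hat\zeta\|_X^2=s'Ps+\|\chi\|_X^2.$$

It follows that

$$D_{\hat\Phi}(X)\le\frac{P}{1-9\gamma^2}\le(1+11\gamma^2)P.$$

A last application of (13) gives $P_{\hat\Phi}(I)\le P/(1-11H^3\delta^2)$, which implies (11).

For Gaussian noise, the $\mathbf w_k$ are independent isotropic vectors in $\mathbb R^q$ whose sub-Gaussian norms are bounded by an absolute constant. By [20, Theorem 5.39], with probability at least $1-\eta$,

$$\delta^2\le C_1\frac{q+\log(1/\eta)}{N},$$

provided that $N\ge q+\log(1/\eta)$. Here $C_1$ is absolute. Since $q\le2r$, this proves (12). ∎

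**Remark 3.** For any noise with finite fourth moments, $\mathsf E\delta^2\le\mathsf E|\mathbf w_0|^4/N$, so (11) still gives the rate $1/N$. The dimensions and the delay enter (12) only through $H$, which can be large for poorly stabilizable plants. Once $\mathcal L$ is known, any controller may generate the remaining data, as long as $\dim\mathcal Sz_k=r$.

## IV. Numerical Example

Consider the plant of [1], which has $n=2$, $m=1$, $r=1$, $d=2$ and

$$G_0=\begin{bmatrix}1.1&-0.3&1\\1&0&0\end{bmatrix},\qquad G_1=\begin{bmatrix}0&0&-0.1\\-0.18&0&0.08\end{bmatrix}.$$

As in [1], $G_0$ is known, so $\kappa=5$. We use the initial data of [1] and the feedback $u_k=-[1\ 0]x_k$, with no exploration. To allow a check by hand, we take the noise values $1,-1,0.5,-2,1$. The learner sees only the following exact data.

| $k$ | $z_k'$ | $(x_{k+1}-G_0z_k)'$ |
|---|---|---|
| 0 | $(0.4,\ 0.6,\ -0.2)$ | $(0.02,\ -0.088)$ |
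| 1 | $(0.08,\ 0.312,\ -0.45)$ | $(-0.045,\ 0.0504)$ |
| 2 | $(-0.5006,\ 0.1304,\ -0.4)$ | $(0.02,\ 0.029054)$ |
| 3 | $(-0.96978,\ -0.471546,\ -0.08)$ | $(-0.016,\ -0.3363208)$ |
| 4 | $(-1.0212942,\ -1.3061008,\ 0.5006)$ | $(-0.05006,\ 0.223880956)$ |

The five equations (7) have rank five. Their solutions are the multiples of

$$T=\begin{bmatrix}0&0&-5\\-9&0&4\end{bmatrix}=50\,G_1.$$

The residuals equal $Tz_k$ multiplied by $0.02,-0.02,0.01,-0.04,0.02$, which is the noise sequence divided by $50$. Five steps thus determine $G_1$ up to one scalar. At this point Algorithm 3 designs for the true plant with noise variance $\hat\Sigma=1.45$, and further data refine only this number. For comparison, the experiment in [1] averages 400 trajectories of about 40 steps each.

## V. Conclusion

For a generic linear system with fewer multiplicative noises than states, one finite trajectory determines the model exactly up to the noise moments. We have located the required length to within a small additive term, and shown that for $m\le n$ input delay makes exploration noise unnecessary. The remaining statistical problem has a size that depends only on the number of noises.

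These results use exact state measurements and a noise with a density, and they exclude additive noise. We have not bounded the numerical conditioning of the recovery. Our algorithms are near-optimal in trajectory length only for a scalar noise, and with unknown drift they then use a designed input. For several noises, Algorithm 2 needs $N_1$ steps, and efficient recovery at the length in Theorem 1 remains open.
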